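\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{Sharp Error Thresholds for Approximate Private Inference in Quantized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In information-theoretic \textit{private inference}, a server with uniformly random weights in $\{\pm1\}^n$ publishes a query, and obtains the inner product of its weights with a user's data from $\ell<n$ linear measurements of that data. Exact computation forces the query to leak $n-\ell$ bits. Deng and Raviv showed that approximate computation can leak less, and left open how much less.

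We study this question for a constant worst-case error $\epsilon$ over data in the Euclidean unit ball. We prove that the least leakage remains $n-\ell$ for every $\epsilon<1/\sqrt7$, and that for $\ell\ge7$ it drops by exactly $\log_2(35/32)$ bits at $\epsilon=1/\sqrt7$. This gives the sharp radius up to which Odlyzko's bound of $2^\ell$ sign vectors extends from a subspace to its neighborhood. The threshold recurs at larger errors. If $\epsilon^2$ exceeds an even integer by less than $1/5$ and $\min\{\ell,n-\ell\}\to\infty$, we find the least leakage up to $o(1)$ bits, and it makes the same drop when the excess reaches $1/7$. For every fixed $\epsilon$ we find the least leakage up to $O(1)$ bits, and attain it to that accuracy with a deterministic scheme.
\end{abstract}

\begin{IEEEkeywords}
Information-theoretic privacy, private computation, anti-concentration.
\end{IEEEkeywords}

\section{Introduction}
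When a trained model is offered as a service, both sides have something to hide. The server does not wish to give away its weights, and the user does not wish to give away its data. For many models the first step of inference is an inner product of the two, and it is natural to ask how much each side must disclose for this step to be carried out.

Cryptographic solutions (e.g.,~\cite{cryptonets,gazelle}) rest on computational assumptions. Raviv, Bitar, and Yaakobi~\cite{RBY} proposed an information-theoretic formulation for weights in $\{\pm1\}^n$, later extended to other alphabets and to multiple signals in~\cite{DRBR}. The server publishes a query, and the user replies with $\ell$ linear measurements of the data. They showed that exact computation leaks at least $n-\ell$ bits about the weights, and that this is attainable.

Deng and Raviv~\cite{DR} broke this barrier by flipping at most $h$ weights before forming the query, which causes an error of at most $2\sqrt h$ on data of norm at most one. They also proved a lower bound for linear decoding. That bound is trivial for $\ell\ge n/\log n$, and for constant $h$ and $\ell=n^{1-\delta}$ it is about $\ell\log n$ bits away from their scheme. They posed the problems of closing this gap and of handling larger~$\ell$.

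In this work we determine how much error is needed to break the barrier at all. An error below $1/\sqrt7$ buys no privacy, whatever $n$ and $\ell$ are, whereas for $7\le\ell<n$ an error of $1/\sqrt7$ buys exactly $\log(35/32)$ bits. We then show that this is the first step of a staircase. For a fixed error $\epsilon$, write $\epsilon^2=2m+\theta$ with $m$ an integer and $0\le\theta<2$. Up to $O(1)$ bits, the least leakage is an explicit function of $n$, $\ell$, and $m$ alone. If $\theta<1/5$ and both $\ell$ and $n-\ell$ grow, we also find the constant term, which takes one value for $\theta<1/7$ and another for $1/7\le\theta<1/5$. This solves both problems of~\cite{DR} for constant error, with no restriction on the decoder. In particular, for fixed $h$, error $2\sqrt h$, and $\ell\to\infty$, the scheme of~\cite{DR} is optimal to within $o(1)$ bits if and only if $\ell=o(\sqrt n)$.

Section~\ref{section:preliminaries} contains the model, earlier results, and the tools that we use. Section~\ref{section:schemes} presents the constructions. Section~\ref{section:lowerbound} proves the matching lower bounds and compares the outcome with~\cite{DR}. Two longer proofs appear in the appendices.

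\section{Preliminaries}\label{section:preliminaries}
\subsection{Problem statement and previous work}
The server's vector $\bw$ is drawn from $W=\mathrm{Unif}(\{\pm1\}^n)$, and the user holds $\bx\in\bR^n$. The server publishes a $d$-bit query $Q$, which is a possibly randomized function of $W$. Its value $\bq$ determines vectors $\bv_1,\ldots,\bv_\ell\in\bR^n$, and the user answers with $\{\bv_i\bx^\intercal\}_{i=1}^\ell$. The server then outputs an arbitrary function of $\bw$, $\bq$, and the answers. The scheme has \textit{error} $\epsilon$ if the output is within $\epsilon$ of $\bw\bx^\intercal$ for every $(\bw,\bq)$ of positive probability and every $\bx$ with $\norm{\bx}_2\le1$. Following~\cite{RBY,DR}, we wish to keep three quantities small.
\begin{itemize}
\item \textbf{Publication cost}: the query length $d$.
\item \textbf{Server-privacy}: the leakage $I(W;Q)$, which is at most $d$.
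\item \textbf{User-privacy}: the number of answers $\ell$.
\end{itemize}
Let $I^*(n,\ell,\epsilon)$ be the least leakage of a scheme with $\ell$ answers and error $\epsilon$. Unless stated otherwise, $1\le\ell<n$.

The scheme of~\cite{DR} splits the coordinates into $\ell$ equal blocks and uses a Hadamard matrix of order $\ell$. It has error $2\sqrt{h(1-h/n)}$, publication cost $n-\ell$, and leakage
\begin{align}\label{equation:DR}
n-\ell-\log|\Gamma|,\qquad |\Gamma|\le\textstyle\sum_{j=0}^h\binom nj,
\end{align}
where $\Gamma$ is the set of permitted flip patterns. The bound on $|\Gamma|$ is an equality when $h<n/(2\ell)$. For constant $h$ and $\ell=n^{1-\delta}$, the lower bound of~\cite{DR} is $n-\ell\log n-O(\log^2n)$.

As observed in~\cite{DR}, the underlying question is how many sign vectors can lie near an $\ell$-dimensional subspace. Odlyzko~\cite{Odlyzko} showed that at most $2^\ell$ lie \textit{in} it, and the possible intersection sizes are studied in~\cite{MW,GJ}. The small-ball inequalities of~\cite{RVsmall,FJZ} apply to neighborhoods, but carry factors exponential in the codimension, whereas we seek the exact constant in front of $2^\ell$. For hyperplanes, sharp results are due to Hollom and Portier~\cite{HP}. The constants $1/7$ and $1/5$ originate there, and we show that they govern all codimensions and all steps of the staircase.

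\subsection{Mathematical background}
Vectors are rows, $\be_j$ is the $j$-th unit vector, $\oplus$ is the entrywise product of sign vectors, and $d_2$ is Euclidean distance. We write $\bw_S$ for the restriction of $\bw$ to $S\subseteq[n]$ and $M_S$ for a principal submatrix. The operator and Frobenius norms are $\norm{M}$ and $\norm{M}_F$. Logarithms are binary. The error $\epsilon$ is fixed, and implicit constants may depend on it but not on $n$ or $\ell$. Throughout,
\begin{gather*}
k\triangleq n-\ell,\qquad s\triangleq\min\{\ell,k\},\\
m\triangleq\lfloor\epsilon^2/2\rfloor,\qquad\theta\triangleq\epsilon^2-2m.
\end{gather*}
Our results are expressed through
\begin{align*}
G_m\triangleq\sum_{\substack{a,b\ge0\\a+2b=m}}\frac{s^ak^b}{a!\,b!},\qquad
\lambda(\theta)\triangleq\begin{cases}1&0\le\theta<\frac17,\\[2pt]\frac{35}{32}&\frac17\le\theta<\frac15.\end{cases}
\end{align*}
For example, $G_0=1$, $G_1=s$, and $G_2=s^2/2+k$.

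For a subspace $R\subseteq\bR^n$ let
\begin{align*}
F(R,\epsilon)\triangleq\{\bw\in\{\pm1\}^n\mid d_2(\bw,R)\le\epsilon\},
\end{align*}
and for $1\le\ell\le n$ let $N(n,\ell,\epsilon)$ be the maximum of $|F(R,\epsilon)|$ over subspaces of dimension $\ell$. We use four known results. The first is part of a conjecture of Lowther, proved with computer assistance in~\cite{HP}.

\begin{proposition}[\cite{HP}]\label{prop:HP}
For every unit vector $\bu\in\bR^n$,
\begin{align*}
\Pr\left(|\bu W^\intercal|\ge\tfrac1{\sqrt7}\right)\ge\tfrac12,\quad
\Pr\left(|\bu W^\intercal|\ge\tfrac1{\sqrt5}\right)\ge\tfrac{29}{64}.
\end{align*}
\end{proposition}

\begin{proposition}[Geometric Brascamp--Lieb inequality~\cite{Ball}]\label{prop:BL}
Let $\bu_j$ be unit vectors in a Euclidean space $E$, and let $c_j>0$ satisfy $\sum_jc_j(\by\bu_j^\intercal)^2=\norm{\by}_2^2$ for all $\by\in E$. Then for integrable $f_j:\bR\to[0,\infty)$,
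\begin{align*}
\int_E\prod_jf_j(\by\bu_j^\intercal)^{c_j}\,d\by\le\prod_j\Big(\int_\bR f_j\Big)^{c_j}.
\end{align*}
\end{proposition}

\begin{proposition}[Hanson--Wright inequality~\cite{RVHW}]\label{prop:HW}
There is an absolute constant $c>0$ such that for a uniform sign vector $U$, a nonzero matrix $M$ with zero diagonal, and $t>0$,
\begin{align*}
\Pr(UMU^\intercal\ge t)\le2\exp\Big(-c\min\Big\{\tfrac{t^2}{\norm{M}_F^2},\tfrac{t}{\norm{M}}\Big\}\Big).
\end{align*}
\end{proposition}

\begin{proposition}[see~\cite{Lyons}]\label{prop:DPP}
If $P$ is an $n\times n$ orthogonal projection of rank $\ell$, then $\Pr(S)=\det P_S$ is a distribution on the $\ell$-subsets of $[n]$, and $\Pr(i,j\in S)=P_{ii}P_{jj}-P_{ij}^2$ for $i\ne j$.
\end{proposition}

\section{Breaking the Barrier with the Least Error}\label{section:schemes}
\subsection{Overview}
Our subspaces are direct sums over disjoint blocks of coordinates, so dimensions and squared distances add. Two kinds of blocks appear.

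A \textit{constant block} of length $r$, as in~\cite{RBY,DR}, is the line spanned by the all-ones vector. A sign vector with $j$ minority entries is at squared distance $4j(1-j/r)$ from it. A flip therefore costs $2$ in a block of length two, and almost $4$ in a long block. There is room for about $s$ flips of the first kind and at most about $k$ of the second, which explains the form of $G_m$.

A \textit{zero-sum block} of odd length $r$ is the hyperplane orthogonal to the all-ones vector. Exactly $2\binom{r}{(r-1)/2}$ sign vectors are at squared distance $1/r$ from it. For $r=7$ this is $70=\frac{35}{32}\cdot2^6$, and for $r=5$ it is $20=\frac54\cdot2^4$. These are among the extremal examples for the problem solved in~\cite{HP}.

\subsection{Technical lemmas}
We first make the reduction of~\cite{DR} exact. Their version assumes linear decoding and enlarges the radius by a factor of $\sqrt{\ln n+1}$, and neither is necessary.

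\begin{lemma}\label{lemma:reduction}
$I^*(n,\ell,\epsilon)=n-\log N(n,\ell,\epsilon)$.
\end{lemma}
\begin{proof}
Consider a scheme with error $\epsilon$ and a pair $(\bw,\bq)$ of positive probability. Let $R_\bq=\Span\{\bv_i\}_{i=1}^\ell$, and let $\br$ be the component of $\bw$ orthogonal to $R_\bq$. If $\br\ne0$, the two inputs $\pm\br/\norm{\br}_2$ produce the same answers, while their inner products with $\bw$ are $\pm\norm{\br}_2$. Hence $\norm{\br}_2\le\epsilon$. Given $Q=\bq$, the vector $W$ thus lies in $F(R_\bq,\epsilon)$, and so $H(W|Q)\le\log N(n,\ell,\epsilon)$.

Conversely, let $R$ attain $N(n,\ell,\epsilon)$. The server publishes $\bq=\bw\oplus\bg$, where $\bg$ is uniform on $F(R,\epsilon)$ and independent of $\bw$. Then $I(W;Q)=n-\log|F(R,\epsilon)|$. Let the $\bv_i$'s be a basis of $R\cdot\operatorname{diag}(\bq)$. The projection $\bw'$ of $\bw$ onto this subspace satisfies $\norm{\bw-\bw'}_2=d_2(\bg,R)\le\epsilon$. The server outputs $\bw'\bx^\intercal$, which is a linear combination of the answers.
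\end{proof}

Partition $[n]$ into $s-1$ \textit{pairs}, $\ell-s$ singletons, and one \textit{long block} of size $k-s+2$. There are $\ell$ blocks in total. Let $R^\circ$ be the subspace of vectors that are constant on each block.

\begin{lemma}\label{lemma:construction}
We have $N(n,\ell,0)\ge2^\ell$ for $1\le\ell\le n$, and $N(n,\ell,1/\sqrt7)\ge\frac{35}{32}2^\ell$ for $7\le\ell<n$. Moreover, as $s\to\infty$,
\begin{align*}
N(n,\ell,\epsilon)\ge(1-o(1))\,2^\ell G_m.
\end{align*}
The right-hand side may be multiplied by $35/32$ if $\theta\ge1/7$, or by $5/4$ if $\theta\ge1/5$.
\end{lemma}
\begin{proof}
Any $\ell$ constant blocks give the first claim. For the second, use a zero-sum block of length $7$, and $\ell-6$ constant blocks on the other $n-7$ coordinates.

Let $a+2b=m$ and $2b<k-s+2$. There are $2^\ell\binom{s-1}{a}\binom{k-s+2}{b}$ sign vectors that are non-constant on exactly $a$ pairs and have $b$ minority entries in the long block. Their squared distance from $R^\circ$ is at most $2a+4b=2m$. If $k\ge s^{3/2}$, then $k-s+2\sim k$, and these numbers sum to $(1-o(1))2^\ell G_m$. If $k<s^{3/2}$, then $G_m\sim s^m/m!$, and the term $b=0$ suffices.

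For the last claim, use a zero-sum block of length $r=7$ or $r=5$, and apply the preceding construction with parameters $(n-r,\ell-r+1)$ to the other coordinates. This change of parameters multiplies $G_m$ by $1-o(1)$.
\end{proof}

\subsection{The algorithm}
The scheme in Lemma~\ref{lemma:reduction} is randomized and publishes $n$ bits. By giving up $O(1)$ bits of privacy, we obtain a deterministic scheme in which the publication cost falls along with the leakage. It compresses the syndrome of~\cite{RBY} with a direct sum of Hamming codes, a standard covering code~\cite{Covering}. Recall that for $r\ge1$ the Hamming code of length $2^r-1$ has $r$ redundancy bits, and every word is within Hamming distance one of a codeword.

Fix a \textit{leader} in every block of the above partition. The \textit{syndrome} of $\bw$ lists, for each non-leader $j$, the product of $w_j$ with the entry of its leader. It has $s-1$ bits from the pairs and $k-s+1$ bits from the long block. Choose integers $0\le a\le s-1$ and $0\le b\le k-s+1$ with $a+2b\le m$ that maximize
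\begin{align*}
\Pi\triangleq(s-1)^a(k-s+1)^b,
\end{align*}
where $0^0=1$. Among the bits of the pairs, fix $a$ disjoint groups of length $2^r-1$, with $r$ as large as possible. Likewise fix $b$ disjoint groups of length $2^{r'}-1$ among the bits of the long block. (Set $r=0$ if $a=0$, and $r'=0$ if $b=0$.)

\begin{enumerate}
\item The server:
\begin{enumerate}
\item Computes the syndrome of $\bw$, and replaces each group by its nearest Hamming codeword.
\item Publishes the result without the redundancy bits.
\end{enumerate}
\item The user:
\begin{enumerate}
\item Restores the redundancy bits, and forms $\bu\in\{\pm1\}^n$ which is $1$ at the leaders and equals the modified syndrome elsewhere.
\item Sends $y_B=\sum_{j\in B}u_jx_j$ for each of the $\ell$ blocks~$B$.
\end{enumerate}
\item The server outputs $\sum_B\big(\frac1{|B|}\sum_{j\in B}w_ju_j\big)y_B$.
\end{enumerate}

\begin{theorem}\label{theorem:algorithm}
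The above algorithm has error $\sqrt{2m}\le\epsilon$, and
\begin{align*}
I(W;Q)\le d\le n-\ell-\log G_m+O(1).
\end{align*}
\end{theorem}
\begin{proof}
An entry of $\bw\oplus\bu$ differs from the entry of its leader only if the corresponding syndrome bit was changed. This happens in at most $a$ pairs and at most $b$ positions of the long block, so $d_2(\bw\oplus\bu,R^\circ)^2\le2a+4b\le2m$. The output is $\bw'\bx^\intercal$, where $\bw'$ is the projection of $\bw$ onto $R^\circ\cdot\operatorname{diag}(\bu)$, and the error bound follows.

Next, $d=k-ar-br'\le k-\log\Pi+O(1)$ by the maximality of $r$ and $r'$. It remains to show that $\Pi=\Omega(G_m)$. If $m=0$ or $k\le4m$, then $G_m=O(1)$, so assume otherwise. If $k\le2s$, then $G_m=O(s^m)$, and $(a,b)=(m,0)$ is admissible. If $k>2s$ and $s>m$, then every $(a,b)$ in the definition of $G_m$ is admissible, with $s-1\ge s/2$ and $k-s+1\ge k/2$. If $k>2s$ and $s\le m$, then $G_m=O(k^{\lfloor m/2\rfloor})$, and $(0,\lfloor m/2\rfloor)$ is admissible.
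\end{proof}

\section{Matching Lower Bounds}\label{section:lowerbound}
By Lemma~\ref{lemma:reduction}, our task is to bound $|F(R,\epsilon)|$ for an arbitrary $\ell$-dimensional subspace $R\subseteq\bR^n$. The argument is guided by the numbers
\begin{align*}
c_j(R)\triangleq d_2(\be_j,R)^2.
\end{align*}
They are the diagonal entries of the projection onto $R^\perp$, so they lie in $[0,1]$ and sum to $k$. Coordinates with large $c_j$ are removed using Lemma~\ref{lemma:puncture}, and when none is left we apply Lemma~\ref{lemma:flat}.

\begin{lemma}\label{lemma:puncture}
Suppose that $c=c_j(R)>0$, and let a prime denote deletion of coordinate $j$. Then $\dim R'=\ell$, and there is a linear function $\tau$ such that for all $\bw\in\bR^n$,
\begin{align}\label{equation:puncture}
d_2(\bw,R)^2=d_2(\bw',R')^2+c\,(w_j-\tau(\bw'))^2.
\end{align}
In particular, $c_i(R')\le c_i(R)$ for $i\ne j$.
\end{lemma}
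\begin{proof}
Since $\be_j\notin R$, deletion is injective on $R$. Let $\bz$ be the projection of $\be_j$ onto $R^\perp$, so that $z_j=\norm{\bz}_2^2=c$. The orthogonal complement of $\bz$ in $R^\perp$ is $\{\by\in R^\perp\mid y_j=0\}$, which is $(R')^\perp$ with a zero inserted at position $j$. Hence $d_2(\bw,R)^2=d_2(\bw',R')^2+(\bw\bz^\intercal)^2/c$. This is~\eqref{equation:puncture} with $\tau(\bw')=-\bw'\bz'^\intercal/c$. For the last claim take $\bw=\be_i$.
\end{proof}

The next lemma is proved in Appendix~\ref{section:omitted} by combining the Fourier transform with Proposition~\ref{prop:BL}. This method is due to Ball~\cite{Ball}, and was applied to small-ball probabilities in~\cite{RVsmall}.

\begin{lemma}\label{lemma:flat}
Let $c=\max_jc_j(R)$.
\begin{enumerate}
\item[(i)] If $c\le1/5$, then $|F(R,\epsilon)|\le e^{3\epsilon^2}(0.774)^k\,2^\ell$.
\item[(ii)] For every $0<\eta<1/4$ there is $\beta$, depending only on $\eta$, such that $c\le1/2-\eta$ implies $|F(R,\epsilon)|\le e^{\beta\epsilon^2/2}\,2^\ell$.
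\end{enumerate}
\end{lemma}

These lemmas locate the point at which the barrier breaks.

\begin{theorem}\label{theorem:barrier}
If $\epsilon^2<1/5$, then $N(n,\ell,\epsilon)\le\lambda(\epsilon^2)2^\ell$ for all $1\le\ell\le n$. Consequently,
\begin{align*}
I^*(n,\ell,\epsilon)=n-\ell\qquad\text{for }\epsilon<1/\sqrt7,
\end{align*}
and for $7\le\ell<n$ and $1/\sqrt7\le\epsilon<1/\sqrt5$,
\begin{align*}
I^*(n,\ell,\epsilon)=n-\ell-\log\tfrac{35}{32}.
\end{align*}
\end{theorem}
\begin{proof}
We bound $|F(R,\epsilon)|$ by induction on $n$, the case $n=\ell$ being trivial. Suppose that $c_j(R)>\epsilon^2$ for some $j$. Then $d_2(2\be_j,R)>2\epsilon$, so no two vectors of $F(R,\epsilon)$ differ only in coordinate $j$. By Lemma~\ref{lemma:puncture}, deleting this coordinate maps $F(R,\epsilon)$ injectively into $F(R',\epsilon)$, and the induction hypothesis applies.

Otherwise $c_j(R)\le\epsilon^2<1/5$ for all $j$. If $k\ge2$, the bound follows from Lemma~\ref{lemma:flat}(i), since
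\begin{align*}
e^{3/7}(0.774)^2<1,\qquad e^{3/5}(0.774)^2<1.092<\tfrac{35}{32}.
\end{align*}
If $k=1$, then $d_2(\bw,R)=|\bu\bw^\intercal|$ for a unit normal $\bu$. By Proposition~\ref{prop:HP}, $|F(R,\epsilon)|$ is at most $\frac12\,2^n=2^\ell$ when $\epsilon^2<1/7$, and at most $\frac{35}{64}\,2^n=\frac{35}{32}\,2^\ell$ when $\epsilon^2<1/5$.

The values of $I^*$ follow from Lemmas~\ref{lemma:reduction} and~\ref{lemma:construction}.
\end{proof}

For larger $\epsilon$ deletion is no longer injective, and we must count the ways of undoing it. Starting from $R$, repeatedly delete a coordinate with the largest $c_j$ until $\ell$ coordinates remain. (This is the pivoted Cholesky factorization of the projection onto $R^\perp$.) Relabel so that the order of deletion is $n,n-1,\ldots,\ell+1$. Let $R_j$ be the restriction of $R$ to $[j]$, and for $\ell\le j\le n$ let $\gamma_j=\max_{i\le j}c_i(R_j)$. By Lemma~\ref{lemma:puncture} and averaging, $\dim R_j=\ell$ and
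\begin{align}\label{equation:pivots}
0=\gamma_\ell\le\gamma_{\ell+1}\le\cdots\le\gamma_n\le1,\qquad\gamma_j\ge1-\ell/j.
\end{align}
Furthermore, for $\ell\le i\le n$,
\begin{align}\label{equation:chain}
d_2(\bw,R)^2=d_2(\bw_{[i]},R_i)^2+\sum_{j>i}\gamma_j(w_j-\tau_j)^2,
\end{align}
where $\tau_j$ depends only on $w_1,\ldots,w_{j-1}$. We view $\sign(\tau_j)$ as a prediction of $w_j$, with $\sign(0)=1$, and call $\gamma_j(w_j-\tau_j)^2$ the \textit{cost} of position $j$.

Fix $0<\eta\le1/8$, depending only on $\epsilon$, such that
\begin{align}\label{equation:eta}
(2-8\eta)(m+1)>\epsilon^2.
\end{align}
Let $n_0\le n_1\le n_2$ be the largest indices $j$ at which $\gamma_j$ is at most $1/2-\eta$, $3/5$, and $1-\eta$, respectively. For a sign vector $\bw$, call a position $j>n_0$ \textit{clear} if $|\tau_j|\ge1-\eta$, and \textit{ambiguous} otherwise. Call it a \textit{miss} if $w_j\ne\sign(\tau_j)$.

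Since $\gamma_j>1/4$ for $j>n_0$, every ambiguous position costs at least $\eta^2/4$, and every miss costs at least $1/4$. A clear miss costs at least $\gamma_j(2-\eta)^2\ge4\gamma_j-4\eta$, which is at least
\begin{align}\label{equation:costs}
\begin{cases}
2-8\eta&\text{if }n_0<j\le n_1,\\
12/5-4\eta&\text{if }n_1<j\le n_2,\\
4-8\eta&\text{if }n_2<j\le n.
\end{cases}
\end{align}
We say that $\bw$ has \textit{type} $(a,b)$ if it has $a$ clear misses in $(n_0,n_2]$ and $b$ clear misses in $(n_2,n]$.

\begin{lemma}\label{lemma:types}
Every $\bw\in F(R,\epsilon)$ has a type with $a+2b\le m$. For $n_0\le i\le n$, the number of vectors of type $(a,b)$ in $F(R,\epsilon)$ is $O\big(s^ak^b\,|F(R_i,\epsilon)|\big)$. Hence $|F(R,\epsilon)|=O\big(G_m|F(R_i,\epsilon)|\big)$.
\end{lemma}
\begin{proof}
By~\eqref{equation:chain} and~\eqref{equation:costs} we have $(2-8\eta)(a+2b)\le\epsilon^2$, and the first claim follows from~\eqref{equation:eta}.

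Record the prefix $\bw_{[i]}$, the set of clear misses, and the sequence of values of $\bw$ at the ambiguous positions after $i$. These data determine $\bw$. Indeed, once $w_1,\ldots,w_{j-1}$ are known, so is $\tau_j$, and hence whether $j$ is ambiguous. If it is, then $w_j$ is the next recorded value. If not, then $w_j$ is $-\sign(\tau_j)$ when $j$ is a recorded miss, and $\sign(\tau_j)$ otherwise. Note that the \textit{locations} of the ambiguous positions need not be recorded.

The prefix lies in $F(R_i,\epsilon)$ by~\eqref{equation:chain}. The sequence has length at most $4\epsilon^2/\eta^2$, so it has $O(1)$ possible values. By~\eqref{equation:pivots} we have $n_2\le\ell/\eta$, and thus $n_2-n_0\le\min\{\ell/\eta,k\}\le s/\eta$. The set of clear misses therefore has at most $(s/\eta)^ak^b$ possible values. The last claim follows by summing over the types, since $s^ak^b\le s^{m-2b}k^b=O(G_m)$.
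\end{proof}

\begin{theorem}\label{theorem:staircase}
For every fixed $\epsilon\ge0$, uniformly in $1\le\ell<n$, we have $N(n,\ell,\epsilon)=\Theta(2^\ell G_m)$, that is,
\begin{align*}
I^*(n,\ell,\epsilon)=n-\ell-\log G_m+O(1).
\end{align*}
The least publication cost satisfies the same formula.
\end{theorem}
\begin{proof}
Since $\gamma_{n_0}\le1/2-\eta$, Lemma~\ref{lemma:flat}(ii) gives $|F(R_{n_0},\epsilon)|=O(2^\ell)$. Lemma~\ref{lemma:types} with $i=n_0$ then gives $|F(R,\epsilon)|=O(2^\ell G_m)$. The rest follows from Lemma~\ref{lemma:reduction}, Theorem~\ref{theorem:algorithm}, and $d\ge I(W;Q)$.
\end{proof}

Thus, for fixed $\epsilon<\sqrt2$ only a bounded number of bits can be saved, and raising $\epsilon^2$ gains only a bounded number of bits until the next even integer is reached.

Finding the constant term requires one more idea. By~\eqref{equation:pivots} alone, the interval $(n_0,n_1]$ of cheap misses could have as many as $3\ell/2$ positions, while our construction has fewer than $\ell$ pairs. The following lemma shows that a subspace can have so many cheap positions only by losing an exponential factor. It is proved in Appendix~\ref{section:rigidity}.

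\begin{lemma}\label{lemma:rigidity}
For every $\epsilon\ge0$ and $\rho>0$ there are $\kappa>0$ and $\ell_0$ with the following property. If $R\subseteq\bR^n$ has dimension $\ell\ge\ell_0$, $n\ge(2+\rho)\ell$, and $c_j(R)\le3/5$ for all $j$, then $|F(R,\epsilon)|\le2^{(1-\kappa)\ell}$.
\end{lemma}

\begin{theorem}\label{theorem:plateau}
Fix $\epsilon^2=2m+\theta$ with $0\le\theta<1/5$. As $\min\{\ell,n-\ell\}\to\infty$,
\begin{align*}
I^*(n,\ell,\epsilon)=n-\ell-\log G_m-\log\lambda(\theta)+o(1).
\end{align*}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lemma:reduction} and~\ref{lemma:construction}, it suffices to show that for every fixed $\rho>0$, uniformly in $R$,
\begin{align}\label{equation:goal}
|F(R,\epsilon)|\le\big((1+\rho)^m\lambda(\theta)+o(1)\big)2^\ell G_m.
\end{align}
Take $\eta$ small enough that, in addition to~\eqref{equation:eta}, the number $\theta'=\theta+8m\eta$ satisfies $\theta'<1/5$ and $\lambda(\theta')=\lambda(\theta)$.

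First suppose that $n_1-\ell>(1+\rho)s$. Since $n_1-\ell\le k$, this forces $s=\ell$, and so $n_1>(2+\rho)\ell$. As $\gamma_{n_1}\le3/5$, Lemma~\ref{lemma:rigidity} applies to $R_{n_1}$ for large $s$. Lemma~\ref{lemma:types} with $i=n_1$ gives $|F(R,\epsilon)|=O(2^{(1-\kappa)\ell}G_m)$, which implies~\eqref{equation:goal}.

Now suppose that $n_1-\ell\le(1+\rho)s$. By Lemma~\ref{lemma:types} with $i=n_0$ and Lemma~\ref{lemma:flat}(ii), the types with $a+2b<m$ account for $O(2^\ell G_m/s)$ vectors. Let $\bw\in F(R,\epsilon)$ have type $(a,b)$ with $a+2b=m$, and consider~\eqref{equation:chain} with $i=n_0$. Subtract $2-8\eta$ from the cost of each of its $a$ clear misses in $(n_0,n_2]$, and $4-8\eta$ from that of each of the other $b$. All terms stay nonnegative, and their sum is now at most $\theta+8\eta(a+b)\le\theta'<1/5$. This has three consequences.
\begin{itemize}
\item There is no ambiguous miss, as it would contribute at least $1/4$.
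\item There is no clear miss in $(n_1,n_2]$, as it would still contribute at least $2/5$ by~\eqref{equation:costs}.
\item The prefix $\bw_{[n_0]}$ lies in $F(R_{n_0},\sqrt{\theta'})$, which has at most $\lambda(\theta)2^\ell$ elements by Theorem~\ref{theorem:barrier}.
\end{itemize}
Since $\bw$ is determined by its prefix and its set of misses, the number of vectors of this type is at most
\begin{align*}
\lambda(\theta)2^\ell\binom{n_1-n_0}{a}\binom kb\le(1+\rho)^m\lambda(\theta)2^\ell\,\frac{s^ak^b}{a!\,b!}.
\end{align*}
Summing over $a+2b=m$ proves~\eqref{equation:goal}.
\end{proof}

By Lemma~\ref{lemma:construction}, the factor $35/32$ rises to at least $5/4$ at $\theta=1/5$, so neither interval in the definition of $\lambda$ can be extended.

We now compare with~\cite{DR}. Fix $h\ge1$ and $\epsilon=2\sqrt h$, so that $m=2h$ and $\theta=0$. For $\ell=n^{1-\delta}$ with fixed $0<\delta<1$, Theorem~\ref{theorem:staircase} gives
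\begin{align*}
I^*=n-\ell-h\max\{1,2-2\delta\}\log n+O(1)
\end{align*}
as $n\to\infty$, which closes the gap left there. More precisely, if $\ell\to\infty$ and $\ell<n/(2h)$, then by Theorem~\ref{theorem:plateau} the leakage~\eqref{equation:DR} exceeds the optimum by
\begin{align*}
\log\Bigg(\frac{h!}{n^h}\sum_{i=0}^h\frac{\ell^{2i}(n-\ell)^{h-i}}{(2i)!\,(h-i)!}\Bigg)+o(1).
\end{align*}
This tends to zero exactly when $\ell=o(\sqrt n)$. For instance, if $h=1$ and $\ell\sim\alpha\sqrt n$, it tends to $\log(1+\alpha^2/2)$. For all $\sqrt n\le\ell\le n/2$, the excess is at least $h\log(\ell^2/n)-O(1)$.\footnote{The last statement also holds at the slightly smaller error $2\sqrt{h(1-h/n)}$ proved in~\cite{DR}. Run our algorithm with $\ell-2h$ answers and $(a,b)=(2h,0)$. For each group, add the answer $\sum(u_jx_j-u_{j'}x_{j'})$, summed over its pairs $\{j,j'\}$, and project onto the enlarged span. A flip in a group of $g\le n/(4h)$ pairs now costs $2-2/g$, so the squared error is at most $4h-16h^2/n$. The leakage is at most $n-\ell-2h\log\ell+O(1)$.}

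We have not determined the constant term for $1/5\le\theta<2$, and our theorems do not cover errors that grow with $n$. The former cannot always be read off from hyperplanes. At $\epsilon^2=2/3$, two zero-sum blocks of length three give a factor of $9/4$, while no hyperplane gives more than $2$.

\appendices

\section{Omitted proofs and derivations}\label{section:omitted}
\begin{proof}[Proof of Lemma~\ref{lemma:flat}]
The case $k=0$ is trivial, so let $k\ge1$. For $\beta,c>0$ and a standard Gaussian $Z$ with density $\varphi$, define
\begin{align*}
\psi_\beta(c)\triangleq\bE\,|\cos(\sqrt{\beta c}\,Z)|^{1/c}.
\end{align*}
Let $\bg$ be a standard Gaussian vector in $R^\perp$. Its characteristic function at $\sqrt\beta\,\bw$ is $e^{-\beta d_2(\bw,R)^2/2}$. Averaging over $\bw$ gives
\begin{align*}
2^{-n}\sum_{\bw\in\{\pm1\}^n}e^{-\beta d_2(\bw,R)^2/2}=\bE\prod_{j=1}^n\cos(\sqrt\beta\,g_j).
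\end{align*}
Write $c_j=c_j(R)$. Coordinates with $c_j=0$ have $g_j=0$, and we discard them. For the others, let $\sqrt{c_j}\,\bu_j$ be the projection of $\be_j$ onto $R^\perp$. Then $y_j=\sqrt{c_j}\,\by\bu_j^\intercal$ for $\by\in R^\perp$, so the hypothesis of Proposition~\ref{prop:BL} holds. Since $\sum_jc_j=k$, the density of $\bg$ is $\prod_j\varphi(\by\bu_j^\intercal)^{c_j}$. Taking $f_j(z)=|\cos(\sqrt{\beta c_j}\,z)|^{1/c_j}\varphi(z)$ bounds the last expectation by $\prod_j\psi_\beta(c_j)^{c_j}$. Therefore,
\begin{align}\label{equation:BL}
|F(R,\epsilon)|\le e^{\beta\epsilon^2/2}\,2^\ell\Big(2\max_j\psi_\beta(c_j)\Big)^k.
\end{align}

Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$, we have
\begin{align*}
|\cos(\sqrt{\beta c}\,z)|^{1/c}\le\sum_{i\in\bZ}e^{-(\sqrt\beta z-\pi i/\sqrt c)^2/2},
\end{align*}
and Gaussian integration yields
\begin{align}\label{equation:theta}
\psi_\beta(c)\le\frac1{\sqrt{1+\beta}}\sum_{i\in\bZ}\exp\Big(-\frac{\pi^2i^2}{2c(1+\beta)}\Big).
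\end{align}

\textit{Part (ii).} By~\eqref{equation:BL}, it suffices to find $\beta$ with $\psi_\beta(c)\le1/2$ for all $0<c\le1/2-\eta$. The sum in~\eqref{equation:theta} is at most one plus the corresponding integral, so
\begin{align*}
\psi_\beta(c)\le(1+\beta)^{-1/2}+\sqrt{2c/\pi}.
\end{align*}
For $c\le1/5$ the second term is below $0.36$, so any $\beta\ge63$ works. For $1/5<c\le1/2-\eta$, let $p=(1/2-\eta)^{-1}>2$, so that $\psi_\beta(c)\le\bE|\cos(\sqrt{\beta c}\,Z)|^p$. A Gaussian whose variance tends to infinity becomes uniform modulo $\pi$. Hence, as $\beta\to\infty$, this bound converges uniformly in $c>1/5$ to
\begin{align*}
\frac1\pi\int_0^\pi|\cos y|^p\,dy<\frac1\pi\int_0^\pi\cos^2y\,dy=\frac12.
\end{align*}

\textit{Part (i).} By~\eqref{equation:BL} with $\beta=6$, it suffices to show that $\psi_6(1/p)\le0.387$ for all real $p\ge5$. For $p\ge6.4$, \eqref{equation:theta} gives $\psi_6(1/p)\le1.022/\sqrt7<0.387$.

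For $5\le p\le6.4$, use the Fourier expansion $|\cos y|^p=A_0+2\sum_{i\ge1}A_i\cos(2iy)$. Here $|A_i|\le A_0$, and $A_1=\frac p{p+2}A_0$ by the reduction formula for $\int\cos^p$. Moreover,
\begin{align*}
A_0=\frac{\Gamma(\frac p2+\frac12)}{\sqrt\pi\,\Gamma(\frac p2+1)}\le\sqrt{\frac2{\pi(p+\frac12)}}
\end{align*}
by the inequality $\Gamma(x+1)\ge\sqrt{x+1/4}\,\Gamma(x+\frac12)$ for the gamma function, valid for $x\ge0$~\cite{Watson}. Since $\bE\cos(2i\sqrt{6/p}\,Z)=e^{-12i^2/p}$ and $2\sum_{i\ge2}e^{-12i^2/6.4}<0.002$, it follows that
\begin{align*}
\psi_6(1/p)\le A_0\,(1.002+v(p)),\qquad v(p)\triangleq\tfrac{2p}{p+2}e^{-12/p}.
\end{align*}
We have $v(5)<0.13$. As $p^{-2}e^{-12/p}$ is largest at $p=6$,
\begin{align*}
v'(p)\le\frac{28\,e^{-12/p}}{p(p+2)}\le28\cdot\frac{6.4}{8.4}\cdot\frac{e^{-2}}{36}<0.081.
\end{align*}
Thus
\begin{align*}
\psi_6(1/p)\le\sqrt{\frac2\pi}\cdot\frac{1.132+0.081(p-5)}{\sqrt{p+1/2}}.
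\end{align*}
The derivative of the right-hand side has the sign of $0.081(p+6)-1.132$, which is negative on $[5,6.4]$. Its value at $p=5$ is less than $0.386$.
\end{proof}

\section{Proof of Lemma~\ref{lemma:rigidity}}\label{section:rigidity}
We find a set $S$ of $\ell$ coordinates that nearly determines a vector of $F=F(R,\epsilon)$, and on which a constant fraction of $F$ is highly atypical. We may assume that $F$ is nonempty and that $\ell$ is large. Constants in this appendix depend on $\epsilon$ and $\rho$.

Let $P$ be the projection onto $R$, and let $p_j=P_{jj}=1-c_j(R)\ge2/5$. Since $\sum_jp_j=\ell$, we have $n\le5\ell/2$. Define $\xi_{ij}=P_{ij}^2/(p_ip_j)\in[0,1]$, and call distinct $i,j$ \textit{partners} if $\xi_{ij}>3/4$. Let $T$ be the set of ordered pairs of distinct indices that are not partners.

\begin{lemma}\label{lemma:excess}
Every $\bw\in F$ satisfies $\sum_{(i,j)\in T}P_{ij}w_iw_j\ge\rho\ell/2$.
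\end{lemma}
\begin{proof}
Since $P^2=P$, we have $\sum_{i\ne j}P_{ij}^2=p_j(1-p_j)\le\frac35p_j$ for each $j$. A partner of $j$ contributes more than $\frac34\cdot\frac25p_j=\frac3{10}p_j$ to this sum, so $j$ has at most one partner. As $2|P_{ij}|\le p_i+p_j$, partners contribute at most $\sum_jp_j=\ell$ to $\bw P\bw^\intercal$. The diagonal contributes exactly $\ell$. On the other hand,
\begin{align*}
\bw P\bw^\intercal=n-d_2(\bw,R)^2\ge(2+\rho)\ell-\epsilon^2.
\end{align*}
The pairs in $T$ therefore contribute at least $\rho\ell-\epsilon^2\ge\rho\ell/2$.
\end{proof}

Define a symmetric matrix $K$ by $K_{ij}=P_{ij}/(p_ip_j-P_{ij}^2)$ for $(i,j)\in T$, and $K_{ij}=0$ otherwise.

\begin{lemma}\label{lemma:K}
$\norm{K}\le32$.
\end{lemma}
\begin{proof}
Let $K'=D^{-1}PD^{-1}$, where $D=\operatorname{diag}(p_1,\ldots,p_n)$. Then $\norm{K'}\le25/4$ and $|K'_{ij}|\le(p_ip_j)^{-1/2}\le5/2$. For $(i,j)\in T$,
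\begin{align*}
|K_{ij}-K'_{ij}|=|K'_{ij}|\,\frac{\xi_{ij}}{1-\xi_{ij}}\le10\,\xi_{ij}.
\end{align*}
For all other entries $\xi_{ij}>3/4$, so again $|K_{ij}-K'_{ij}|\le5/2\le10\,\xi_{ij}$. Since $\sum_i\xi_{ij}\le\frac52\sum_iP_{ij}^2/p_j=\frac52$, the symmetric matrix $K-K'$ has absolute row sums at most $25$, and hence norm at most $25$.
\end{proof}

Draw $S$ as in Proposition~\ref{prop:DPP}. For a fixed $\bw\in F$, the definition of $K$ and Lemma~\ref{lemma:excess} give
\begin{align*}
\bE_S\big[\bw_SK_S\bw_S^\intercal\big]=\sum_{(i,j)\in T}P_{ij}w_iw_j\ge\rho\ell/2.
\end{align*}
By Lemma~\ref{lemma:K} the quadratic form never exceeds $32\ell$. Hence, with probability at least $\rho/128$,
\begin{align}\label{equation:atypical}
\bw_SK_S\bw_S^\intercal\ge\rho\ell/4.
\end{align}
Also, $\Pr(\det P_S<8^{-\ell})\le2^n8^{-\ell}\le2^{-\ell/2}\le\rho/256$. Averaging over $\bw\in F$, we obtain a fixed set $S$ with $\det P_S\ge8^{-\ell}$ such that~\eqref{equation:atypical} holds for at least $\rho|F|/256$ vectors of $F$.

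The matrix $K_S$ has zero diagonal, $\norm{K_S}\le32$, and $\norm{K_S}_F^2\le32^2\ell$. By Proposition~\ref{prop:HW}, there is $\kappa=\kappa(\rho)>0$ such that at most $2\cdot2^{(1-3\kappa)\ell}$ patterns $\bw_S\in\{\pm1\}^S$ satisfy~\eqref{equation:atypical}. It remains to bound the number of vectors with a given pattern.

\begin{lemma}\label{lemma:fiber}
For every $\bw^*\in F$, at most $2^{\kappa\ell}\ell^{O(1)}$ vectors $\bw\in F$ satisfy $\bw_S=\bw^*_S$.
\end{lemma}
\begin{proof}
The restriction map $R\to\bR^S$ has singular values at most $1$, and their product is $\sqrt{\det P_S}\ge2^{-3\ell/2}$. Hence at most $\kappa\ell$ of them are smaller than $\zeta\triangleq2^{-3/(2\kappa)}$. Let $R^*\subseteq R$ be spanned by the corresponding singular vectors. Then $\norm{\by_S}_2\ge\zeta\,d_2(\by,R^*)$ for every $\by\in R$.

Let $\bw\in F$ agree with $\bw^*$ on $S$, and let $\by=(\bw-\bw^*)P$. We have $\norm{\bw-\bw^*-\by}_2\le2\epsilon$, so $\norm{\by_S}_2\le2\epsilon$ and $d_2(\by,R^*)\le2\epsilon/\zeta$. Thus $\bw$ is within the constant distance $2\epsilon(1+1/\zeta)$ of $R^*+\Span\{\bw^*\}$, a subspace of dimension at most $\kappa\ell+1$. Theorem~\ref{theorem:staircase}, whose proof does not use Lemma~\ref{lemma:rigidity}, bounds the number of such vectors by $2^{\kappa\ell}n^{O(1)}$. The claim follows since $n\le5\ell/2$.
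\end{proof}

Combining the above, for all sufficiently large $\ell$,
\begin{align*}
|F|\le\frac{256}{\rho}\cdot2\cdot2^{(1-3\kappa)\ell}\cdot2^{\kappa\ell}\,\ell^{O(1)}\le2^{(1-\kappa)\ell},
\end{align*}
which proves Lemma~\ref{lemma:rigidity}.

\end{document}
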